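\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Was}{\mathcal{W}_2}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Heterogeneous Models Remove the Curvature Limit on the Learning Rate of Decentralized SGD for Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In large-batch training, decentralized stochastic gradient descent (SGD) has been observed to converge at learning rates at which synchronous SGD fails. In this paper we prove such an effect for convex losses. The loss is a smooth term, such as weight decay, plus an arbitrary convex $G$-Lipschitz term. Each local gradient carries Gaussian noise of standard deviation at least $15G$ per coordinate. We show that fixed mixing, random mixing and delay-by-one training are then nonexpansive in Wasserstein distance, and contractive under strong convexity. The learning rate is restricted by the smooth term alone. Neither it nor the contraction rate depends on the curvature of the Lipschitz term, the dimension, the spectral gap or the number of learners $L$. As a result, the last averaged model has variance $\mathcal{O}(1/L)$, and the generalization gap obeys the bound known for smooth losses at every batch size. Synchronous SGD needs $\sqrt{L}$ times more noise for the same stability, and without it can oscillate however large the batch is. We also give convex losses on which the three strategies need $\mathcal{O}(\log(1/\epsilon))$ iterations, while every algorithm whose learners share one model needs $\Omega(1/\epsilon)$. The main tool is a dimension-free cocoercivity inequality for noisy subgradients of nonsmooth convex functions.
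\end{abstract}

\section{Introduction}

Data parallel training shortens training time by enlarging the batch, and a larger batch pays off only if the learning rate can grow with it. For synchronous decentralized parallel SGD (SDPSGD) via allreduce, this growth is stopped by the curvature of the loss. As learners are added, SDPSGD approaches gradient descent, which is unstable once the learning rate exceeds two divided by the curvature.

Cui et al.\ \cite{Cui} found that asynchronous decentralized parallel SGD (ADPSGD) behaves differently. They trained acoustic models with fixed mixing (FM), random mixing (RM) and a delay-by-one scheme (D1D). All three converged under a schedule for which SDPSGD diverged, even after its learning rate was halved. The comparison with D1D is the most telling, because D1D also performs an allreduce in every iteration. The only difference is that its learners evaluate gradients at different models, and \cite{Cui} attributed the gain to these heterogeneous models. The observation was repeated on many vision and speech tasks in \cite{Zhang}.

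Standard convergence theory does not account for this. The bounds in \cite{Lian17}\cite{Lian18}\cite{Koloskova} require a learning rate below the inverse smoothness constant and treat disagreement among learners as an error. Markov chain analyses of constant learning rates, for one learner \cite{DDB} and for a network \cite{Versini}, also rely on smoothness. For nonsmooth losses there are bounds on the loss \cite{Nedic}\cite{Wu}, but they retain an error that vanishes only with the learning rate.

The closest work explains the effect by smoothing. It is known that random perturbations smooth a loss and help parallel optimization \cite{DBW}, and that the noise of SGD acts as such a perturbation \cite{KLY}. In \cite{Zhang} it was shown that one decentralized step is a gradient step on a smoothed loss, under the assumption that the deviations of the learners from their average are i.i.d.\ Gaussian. In \cite{Zhu}, one step was related to sharpness-aware minimization up to a Taylor remainder. In \cite{WangJ}, the disagreement was analyzed with a frozen Hessian. These results do not establish stability at large learning rates. There the deviations are produced by earlier gradients, and this feedback could lock the learners into a common oscillation.

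In this paper, we prove for convex losses that such locking cannot occur once the \emph{local} gradient noise exceeds a fixed multiple of the Lipschitz constant of the sharp part of the loss. For SDPSGD the same condition must hold for the noise \emph{after} averaging over learners, so it fails as the system is scaled out. The usual proof of stability compares two runs driven by the same noise. It does not work here, because a kink in the loss separates two such runs however close they start. We show that a different coupling of the noise contracts. To the best of our knowledge this is new even for one learner. Earlier Wasserstein contraction results for explicit schemes with large noise assume a Lipschitz drift \cite{LMM}, while for subgradient steps geometric ergodicity was obtained in \cite{FH}.

Section \ref{sec:model} sets up the model. Section \ref{sec:results} presents the results. Section \ref{sec:disc} discusses their scope, and Section \ref{sec:sum} gives a summary. All proofs are in the appendices.

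\section{ADPSGD}
\label{sec:model}

\subsection{Mathematical Formulation}

A group of $L$ learners minimizes
\begin{align}
F(w)=h(w)+\E_{\xi\sim\mathcal{D}}[r(w,\xi)],\qquad w\in\R^d,
\end{align}
where $\xi$ is a local mini-batch and the expectation is finite. The function $h$ is $\mu$-strongly convex with a $\beta$-Lipschitz gradient, where $0\le\mu\le\beta$. The choice $h=0$ is allowed. Each $r(\cdot,\xi)$ is convex and $G$-Lipschitz, with $G>0$. It may have arbitrarily large curvature or be nondifferentiable, and $\nabla r$ denotes any measurable choice of subgradient. Examples are the cross-entropy, hinge and absolute losses of a linear model with bounded features.

The local stochastic gradient is
\begin{align}
g(w)=\nabla h(w)+\nabla r(w,\xi)+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal{N}(0,I_d),
\end{align}
with $\xi$ and $\varepsilon$ drawn independently for every learner and iteration. The Gaussian term may model a state-independent part of the sampling noise, or noise that is added on purpose as in private training.

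Let $\W_k=[w_k^{(1)},\dots,w_k^{(L)}]$ hold the local models, and let $\bar w_k$ be their average, which is the output. Functions of one model act on such matrices column by column. The update is
\begin{align}
\W_{k+1}=\W_k\T_k-\alpha_k\, g(\W_k). \label{eq:update}
\end{align}
Each mixing matrix $\T_k$ is symmetric and doubly stochastic with eigenvalues at least $-\frac13$. Unless stated otherwise, all learners start at one point $w_0$. Our standing conditions are
\begin{align}
\sigma\ge 15G,\qquad \alpha_k\beta\le\tfrac16,\qquad 0<\alpha_{k+1}\le 1.1\,\alpha_k. \label{eq:cond}
\end{align}
The last condition admits gradual warmup and any annealing. When $h=0$ there is no upper limit on the learning rate.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\Was$ for the quadratic Wasserstein distance. The distance between the laws of two random model matrices is measured per learner:
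\begin{align}
\dist(\W,\tilde\W)^2=\inf\ \frac1L\,\E\|\W-\tilde\W\|^2,
\end{align}
where the infimum is over all couplings.

\subsection{Realization}

Eq.~\ref{eq:update} covers the three strategies of \cite{Cui}, as given by the pseudo-code there, when the learners are equally fast. In ADPSGD-FM a learner averages with its two ring neighbors using weights $\frac13$, and the eigenvalues are $\frac13+\frac23\cos(2\pi j/L)$. In ADPSGD-RM the ring is permuted uniformly and independently in each iteration, which leaves the eigenvalues unchanged. In ADPSGD-D1D we have $\T_k=\mathbf{1}\mathbf{1}^{\mathsf T}/L$. Random mixing matrices are independent of the data and the noise, and our bounds hold conditionally on them.

SDPSGD averages \emph{after} the gradient step, so that all learners hold the same model. It is a single learner whose Gaussian noise level is $\sigma/\sqrt L$.

\section{Theoretical Results}
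\label{sec:results}

\subsection{Convergence Speed}

Gradient descent on a convex function with a $\beta$-Lipschitz gradient is stable because of the cocoercivity inequality \cite{BH}
\begin{align}
|\nabla h(y)-\nabla h(\tilde y)|^2\le\beta\,\ip{y-\tilde y}{\nabla h(y)-\nabla h(\tilde y)}. \label{eq:bh}
\end{align}
No such inequality holds at a kink. It is restored if both the argument and the value of the gradient are noisy and the left side is replaced by a transport cost.

\begin{lemma}\label{lem:coco}
Let $\varphi:\R^d\to\R$ be convex and $\kappa$-Lipschitz, and let $z,z'$ be independent standard Gaussian vectors. Let $Q_y$ be the law of $(z,\ \nabla\varphi(y+z)+z')$ on $\R^{2d}$, and let $p(y)=\E\nabla\varphi(y+z)$. Then for all $y,\tilde y$,
\begin{align}
\Was(Q_y,Q_{\tilde y})^2\le 2\kappa e^{6\kappa^2}\,\ip{y-\tilde y}{p(y)-p(\tilde y)}.
\end{align}
\end{lemma}

The proof is in Appendix \ref{app:coco}. The familiar smoothing argument controls only the mean $p(y)$. Lemma \ref{lem:coco} controls the whole law of the gradient jointly with the perturbation $z$. This is needed because $z$ stays in the model and is passed on to other learners.

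In Eq.~\ref{eq:update}, the noise of a learner enters its own model before any averaging takes place. One part of this noise can therefore serve as $z'$ for the current gradient, and another part as $z$ for the next one. This leads to our main result, which is proved in Appendix \ref{app:contr}.

\begin{theorem}\label{thm:contr}
Under Eq.~\ref{eq:cond}, any two runs of Eq.~\ref{eq:update} with square-integrable initial models satisfy, for all $K\ge1$,
\begin{align}
\dist(\W_K,\tilde\W_K)\le\big(\dist(\W_0,\tilde\W_0)+2\alpha_0G\big)\prod_{k=1}^{K-1}\Big(1-\frac{\alpha_k\mu}{4}\Big)^{1/2}.
\end{align}
\end{theorem}

Up to a constant in the exponent, this is the rate one would have if $r$ were absent. The term $2\alpha_0G$ is paid once, because the first gradient is evaluated before any noise has entered.

\subsection{Large Batch Size}

Contraction implies that the output model concentrates as learners are added, without any averaging over time.

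\begin{theorem}\label{thm:last}
Assume Eq.~\ref{eq:cond} with $\mu>0$ and $\alpha_k=\alpha$, and let $w^*$ minimize $F$. There are centers $c_K$, independent of the initial model, the mini-batches and the noise, such that for all $K,L\ge1$,
\begin{align}
\E|\bar w_K-c_K|^2\le\Big(1-\frac{\alpha\mu}{4}\Big)^{K-1}\Big(|w_0-w^*|+3\sigma\sqrt{\alpha d/\mu}\Big)^2+\frac{13\,\alpha d\sigma^2}{\mu L}. \label{eq:last}
\end{align}
The centers have the following properties.
\begin{enumerate}
\item For FM and D1D, $c_K$ does not depend on $K$. For RM it depends on the permutations, and as $L\to\infty$ it converges in mean to a constant, uniformly in $K$.
\item They satisfy $|c_K-w^*|^2\le5\alpha d\sigma^2/\mu$.
\item If $h$ and all $r(\cdot,\xi)$ are invariant under reflection through $w^*$, then $c_K=w^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:last}. The last term of Eq.~\ref{eq:last} is sharp up to a constant, since for $h=\frac\mu2|w|^2$ and $r=0$ the stationary variance is $\alpha d\sigma^2/(\mu(2-\alpha\mu)L)$. The sharp part of the loss thus adds no fluctuation that survives as $L$ grows. For SDPSGD it does, even in one dimension.

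\begin{proposition}\label{prop:osc}
Let $F(w)=\frac\mu2w^2+G|w|$ and $\alpha\mu=\frac16$, and let $\sigma>0$ be arbitrary.
\begin{enumerate}
\item For every $L$ and $k\ge1$, SDPSGD has $\max\{\E w_k^2,\E w_{k+1}^2\}\ge\alpha^2G^2/4$.
\item Start from $b=6\alpha G/11$. Consider the event that all local models stay within $\alpha G/4$ of $(-1)^kb$ for all $k\le K$. Its probability is at least $1-2Ke^{-LG^2/(128\sigma^2)}$ for SDPSGD, and at least $1-2KLe^{-G^2/(128\sigma^2)}$ for Eq.~\ref{eq:update}.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:homog}. On this loss, with $\sigma\ge15G$, Theorem \ref{thm:last} gives $\limsup_K\E\bar w_K^2\le78\alpha^2\sigma^2/L$ for all three ADPSGD strategies. With the same learning rate, SDPSGD keeps an error that does not decrease with $L$, and it remembers the phase of its oscillation for a time exponential in $L$. The second part also shows that the condition $\sigma\ge15G$ is necessary up to the constant: for fixed $L$ and large $G/\sigma$, Eq.~\ref{eq:last} fails.

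\subsection{Generalization Performance}

Suppose that all learners share a training set $S$ of $n$ i.i.d.\ examples. A mini-batch consists of $M$ uniformly drawn indices. The function $r(\cdot,\xi)$ is the mean of the corresponding losses $\ell(\cdot,x)$, each convex and $G$-Lipschitz. Write $\ell_S$ for the training loss and $\ell_{\mathrm{pop}}$ for the population loss, which is assumed finite.

\begin{theorem}\label{thm:gen}
Under Eq.~\ref{eq:cond}, for all $L$, $M$ and $d$,
\begin{align}
\big|\E[\ell_{\mathrm{pop}}(\bar w_K)-\ell_S(\bar w_K)]\big|\le\frac{3G^2}{n}\min\Big\{\sum_{k<K}\alpha_k,\ \frac8\mu\Big\}. \label{eq:gen}
\end{align}
Moreover, run D1D with $h=0$, $\sigma=15G$, any $L\ge\sqrt d$, $\alpha=R/(G\sqrt{nd})$ and $K=\lceil n\sqrt d\rceil$. Then $\hat w=\frac1K\sum_{k<K}\bar w_k$ satisfies
\begin{align}
\E\,\ell_{\mathrm{pop}}(\hat w)-\min_{|w-w_0|\le R}\ell_{\mathrm{pop}}(w)=\mathcal{O}(GR/\sqrt n). \label{eq:risk}
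\end{align}
\end{theorem}

The proof is in Appendix \ref{app:gen}. Eq.~\ref{eq:gen} has the form proved in \cite{HRS} for smooth losses and small learning rates. For nonsmooth losses the known stability bound contains an extra term $\alpha G^2\sqrt K$, which does not decrease with $n$ \cite{BFGT}. This term causes real overfitting in projected full-batch gradient descent, the noise-free counterpart of large-batch SDPSGD. That method needs on the order of $n^2$ iterations to reach Eq.~\ref{eq:risk} \cite{AKL}, already when $d$ is proportional to $n$ \cite{Livni}. In that regime D1D needs $\mathcal{O}(n^{3/2})$ iterations, however large the batch is.

\subsection{Speedup Performance}

One may ask whether a better schedule or optimizer would close the gap. We call an algorithm \emph{homogeneous} if in each iteration all learners evaluate the loss and its gradient at one common model. This model and the final output may be arbitrary randomized functions of the past. The class contains SDPSGD with any schedule, momentum, adaptive scaling or weight averaging.

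\begin{theorem}\label{thm:sep}
There is an absolute constant $C$ such that for every integer $m\ge2$ there is a family of losses, with $d=\lceil6m\ln m\rceil$, $\mu=\beta=G=1$ and $\sigma=15$, for which the following hold.
\begin{enumerate}
\item On every member, FM, RM and D1D with $w_0=0$, $\alpha=\frac16$, $L\ge Cm^3\ln m$ and $K\ge C\ln m$ give $\E F(\bar w_K)-\min F\le\frac1{64m}$.
\item Every homogeneous algorithm with at most $m/2$ iterations, whatever its batch size, has expected excess loss at least $\frac1{32m}$ on some member.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:homog}, applies Theorem \ref{thm:last} to rotations of the classical hard function of \cite{NY}.

\section{Discussion}
\label{sec:disc}

Table \ref{tab:cmp} summarizes the comparison. If the Gaussian term models sampling noise, then $\sigma^2$ is proportional to $1/M$. Stability then limits the local batch size $M$ in ADPSGD, whereas it limits the total batch size $LM$ in SDPSGD.

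\begin{table}[htb]
\centering
\begin{tabular}{l|c|c}\hline
 & Stable for every curvature of $r$ when & Fluctuation of the output for large $L$\\ \hline\hline
SDPSGD & $G=\mathcal{O}(\sigma/\sqrt L)$ & can remain of order $\alpha G$\\ \hline
ADPSGD-FM, RM, D1D & $G=\mathcal{O}(\sigma)$ & $\mathcal{O}(1/\sqrt L)$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Stability of training with homogeneous and heterogeneous models.}\label{tab:cmp}
\end{table}

For learners that never communicate, a variance of order $1/L$ follows from independence. Our results show that it survives even an allreduce in every iteration, and that it is lost when the allreduce is moved behind the gradient step. Communication remains useful because it keeps the learners close together, which is what Eq.~\ref{eq:risk} exploits.

The case $L=1$ is of separate interest. With $\sigma=\sqrt{2/\alpha}$, Eq.~\ref{eq:update} is the subgradient Langevin algorithm. Theorem \ref{thm:contr} gives it a dimension-free Wasserstein contraction whenever $\alpha\le\min\{2/(225G^2),1/(6\beta)\}$.

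The results have limits. They concern convex losses and equally fast learners, so they do not cover the recurrent networks or the stragglers of \cite{Cui}. They need a Gaussian noise component in every direction, which ordinary mini-batch noise need not have. Finally, stability does not remove bias. The center $c_K$ generally differs from $w^*$, and we do not claim that ADPSGD reaches a smaller loss than SDPSGD on every problem.

\section{Summary}
\label{sec:sum}

In this paper we prove that, on convex losses with enough local gradient noise, fixed mixing, random mixing and delay-by-one training are stable regardless of the curvature of the Lipschitz part of the loss. This holds for any number of learners and in any dimension. It yields a variance of order $1/L$ for the last averaged model, a generalization bound that does not depend on the batch size, and an exponential saving in iterations over all homogeneous algorithms on a family of convex losses.

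\appendices

\section{The Cocoercivity of Noisy Subgradients}
\label{app:coco}

We use a standard transport criterion. Let $(\pi_t)_{0\le t\le1}$ be a weakly continuous curve of probability measures with finite second moments. Suppose that for every $\psi\in C_c^\infty$ the integral $\int\psi\,d\pi_t$ is continuously differentiable in $t$. Then, for a continuous function $J$,
\begin{align}
\Big|\frac{d}{dt}\int\psi\,d\pi_t\Big|^2\le J(t)\int|\nabla\psi|^2d\pi_t\ \text{ for all }\psi,t
\quad\Longrightarrow\quad \Was(\pi_0,\pi_1)^2\le\int_0^1J(t)\,dt. \label{eq:bb}
\end{align}
Indeed, Riesz representation gives a velocity field that solves the continuity equation with kinetic energy at most $\int J$, and \cite[Theorem 8.3.1]{AGS} bounds $\Was^2$ by this energy.

\emph{Step 1: a bound on the Hessian as a quadratic form.}
Let $q:\R^d\to\R^d$ be smooth with $|q|\le\kappa$ and Jacobian $H$. For every smooth compactly supported vector field $V$ and standard Gaussian $z$,
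\begin{align}
\E\ip{V(z)}{H(z)V(z)}\le\kappa\,\E\big[2|V(z)|^2+\|\nabla V(z)\|^2\big]. \label{eq:form}
\end{align}
To see this, put $\delta V=\ip zV-\operatorname{div}V$, $a_0^2=\E|V|^2$ and $a_1^2=\E\|\nabla V\|^2$. Gaussian integration by parts gives
\begin{align*}
\E\ip V{HV}&=\E\big[\ip qV\,\delta V-\ip q{(\nabla V)V}\big],\\
\E(\delta V)^2&=\E|V|^2+\E\operatorname{tr}\big((\nabla V)^2\big)\le(a_0+a_1)^2.
\end{align*}
By Cauchy--Schwarz, $\E\ip V{HV}\le\kappa(a_0^2+2a_0a_1)\le\kappa(2a_0^2+a_1^2)$.

\emph{Step 2: power series estimates.}
We use the norms of \cite{Bargmann}. Hermite expansions were used to estimate smoothed transport costs in \cite{CNW}. For an entire function $P(x)=\sum_\nu P_\nu x^\nu$ on $\mathbb{C}^d$, with $\nu$ a multi-index, let
\[
N_\lambda(P)=\sum_\nu\nu!\,\lambda^{-|\nu|}|P_\nu|^2=\E|P(Z/\sqrt\lambda)|^2,
\]
where $Z$ is a standard complex Gaussian vector. Cauchy--Schwarz gives
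\begin{align}
|P(x)|^2\le e^{\lambda|x|^2}N_\lambda(P). \label{eq:point}
\end{align}
Since $j4^{1-j}\le2\cdot2^{-j}$ for all integers $j\ge0$,
\begin{align}
N_4(P)\le N_2(P),\qquad \sum_iN_4(\partial_iP)=\sum_\nu\nu!\,|\nu|\,4^{1-|\nu|}|P_\nu|^2\le2N_2(P). \label{eq:deriv}
\end{align}
Now let $P(x)=\E\chi(x+z')$ with $\chi\in C_c^\infty(\R^d)$. This function extends to an entire one. We claim that for every $x_0\in\R^d$,
\begin{align}
N_2(P)\le e^{2|x_0|^2}\,\E\chi(x_0+z')^2. \label{eq:shift}
\end{align}
Apply Eq.~\ref{eq:point} with $\lambda=2$ to $x\mapsto P(x_0+Z/\sqrt2+x)$ at $x=-x_0$, and average over $Z$. The sum of two independent copies of $Z/\sqrt2$ has the law of $Z$, so
\[
N_2(P)\le e^{2|x_0|^2}\E|P(x_0+Z)|^2=e^{2|x_0|^2}\sum_\nu\frac{|\partial^\nu P(x_0)|^2}{\nu!}.
\]
Here $\partial^\nu P(x_0)=\E[\chi(x_0+z')\mathrm{He}_\nu(z')]$, where $\mathrm{He}_\nu$ are the Hermite polynomials. Parseval's identity gives Eq.~\ref{eq:shift}.

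\emph{Step 3: proof of Lemma \ref{lem:coco}.}
Mollification preserves convexity and the Lipschitz constant. The mollified gradients converge boundedly almost everywhere, so both sides of the lemma converge. We may therefore assume that $\varphi$ is smooth with bounded Hessian. Put $u=y-\tilde y$ and $\pi_t=Q_{\tilde y+tu}$. For fixed $t$, write
\[
q(z)=\nabla\varphi(\tilde y+tu+z),\qquad H(z)=\nabla q(z)\succeq0 .
\]
For $\psi\in C_c^\infty(\R^{2d})$, let $\bar\psi(z,x)=\E_{z'}\psi(z,x+z')$ and $V=\nabla_x\bar\psi$. Since $H\succeq0$, Cauchy--Schwarz gives
\begin{align}
\Big|\frac d{dt}\int\psi\,d\pi_t\Big|^2=\big|\E\ip{V(z,q(z))}{H(z)u}\big|^2\le\E\ip u{Hu}\cdot\E\big|H(z)^{1/2}V(z,q(z))\big|^2. \label{eq:cs}
\end{align}
The field $V(z,q(z))$ is as rough as $q$, so we separate the two variables before using Step 1. Expand $V(z,x)=\sum_\nu V_\nu(z)x^\nu$. Each $V_\nu$ is real, smooth and compactly supported. Apply Eq.~\ref{eq:point} with $\lambda=4$ to the components of $H(z)^{1/2}V(z,\cdot)$, and then apply Eq.~\ref{eq:form} to each $V_\nu$. Writing $V^j$ for the components of $V$, we get
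\begin{align*}
\E\big|H^{1/2}V(z,q(z))\big|^2&\le e^{4\kappa^2}\sum_\nu\nu!\,4^{-|\nu|}\,\E\ip{V_\nu}{HV_\nu}\\
&\le\kappa e^{4\kappa^2}\,\E\Big[2\sum_jN_4\big(V^j(z,\cdot)\big)+\sum_{i,j}N_4\big(\partial_{x_j}\partial_{z_i}\bar\psi(z,\cdot)\big)\Big]\\
&\le2\kappa e^{4\kappa^2}\,\E\Big[\sum_jN_2\big(\partial_{x_j}\bar\psi(z,\cdot)\big)+\sum_iN_2\big(\partial_{z_i}\bar\psi(z,\cdot)\big)\Big]\\
&\le2\kappa e^{6\kappa^2}\int|\nabla\psi|^2d\pi_t .
\end{align*}
The third line uses Eq.~\ref{eq:deriv}. The last line uses Eq.~\ref{eq:shift} for each fixed $z$, with $x_0=q(z)$ and with $\chi$ ranging over the $2d$ partial derivatives of $\psi$ at $(z,\cdot)$. Finally,
\[
\int_0^1\E\ip u{Hu}\,dt=\ip u{p(y)-p(\tilde y)}.
\]
The lemma now follows from Eq.~\ref{eq:cs} and Eq.~\ref{eq:bb}. \hfill$\blacksquare$

\section{The Contraction of ADPSGD}
\label{app:contr}

\emph{Splitting the noise.}
Set $s_k=10\alpha_kG$. By Eq.~\ref{eq:cond}, $s_k^2+s_{k+1}^2\le221\alpha_k^2G^2\le\alpha_k^2\sigma^2$. Define $t_k\ge0$ by $t_k^2=\alpha_k^2\sigma^2-s_k^2-s_{k+1}^2$. The Gaussian term added in iteration $k$ can then be realized as
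\[
-s_k\mathbf{Z}'_k+t_k\mathbf{Z}''_k+s_{k+1}\mathbf{Z}_{k+1},
\]
where all these matrices are independent with standard Gaussian entries. Following the idea in \cite{KLY} of tracking the iterate before noise is added, let $\Y_k=\W_k-s_k\mathbf{Z}_k$ for $k\ge1$.

As in \cite{YLY}, we absorb the mixing into a penalty:
\[
\Psi_k(\W)=\tfrac12\ip{\W}{\W(I-\T_k)}+\alpha_k\sum_lh(w^{(l)}).
\]
This function is $\alpha_k\mu$-strongly convex, and its gradient is Lipschitz with constant $\frac43+\frac16=\frac32$. In particular, $\W\mapsto\W-\nabla\Psi_k(\W)$ is 1-Lipschitz. The sequence $(\Y_k)$ is a Markov chain:
\begin{align}
\W_k=\Y_k+s_k\mathbf{Z}_k,\qquad
\Y_{k+1}=\W_k-\nabla\Psi_k(\W_k)-s_k\bm\eta_k+t_k\mathbf{Z}''_k,\qquad
\bm\eta_k=\frac{\nabla r(\W_k,\bm\xi_k)}{10G}+\mathbf{Z}'_k. \label{eq:chain}
\end{align}
The last two formulas also hold for $k=0$.

\emph{One step.}
Fix $k\ge1$ and drop the index. Take two states $\Y,\tilde\Y$ and put $\mathbf U=\Y-\tilde\Y$. Use the same mini-batches and the same $\mathbf{Z}''$ in both runs.

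Given its mini-batch $\xi$, the pair $(z,\eta)$ of learner $l$ has law $Q_{y^{(l)}/s}$ for the function $\varphi(x)=r(sx,\xi)/(10Gs)$. This function is convex and $\frac1{10}$-Lipschitz, so the constant in Lemma \ref{lem:coco} is $0.2e^{0.06}<\frac14$. Couple the two pairs optimally, and independently across learners. The couplings can be chosen measurably \cite[Corollary 5.22]{Villani}. With $\mathbf A=s(\mathbf{Z}-\tilde{\mathbf{Z}})$ and $\mathbf B=s(\bm\eta-\tilde{\bm\eta})$, summing Lemma \ref{lem:coco} over the learners gives
\begin{align}
\E\mathbf A=0,\qquad \E\big[\|\mathbf A\|^2+\|\mathbf B\|^2\big]\le\tfrac14\ip{\mathbf U}{\E\mathbf B}. \label{eq:ab}
\end{align}

Let $\bm\Delta=\W-\tilde\W=\mathbf U+\mathbf A$ and $\bm\Gamma=\nabla\Psi(\W)-\nabla\Psi(\tilde\W)$. The next states differ by $\bm\Delta-\bm\Gamma-\mathbf B$. Young's inequality and Eq.~\ref{eq:bh} for $\Psi$ give
\[
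\|\bm\Gamma+\mathbf B\|^2\le\tfrac76\|\bm\Gamma\|^2+7\|\mathbf B\|^2\le\tfrac74\ip{\bm\Gamma}{\bm\Delta}+7\|\mathbf B\|^2.
\]
Together with $\ip{\bm\Gamma}{\bm\Delta}\ge\alpha\mu\|\bm\Delta\|^2$, this yields
\begin{align}
\|\bm\Delta-\bm\Gamma-\mathbf B\|^2\le\Big(1-\frac{\alpha\mu}4\Big)\|\bm\Delta\|^2-2\ip{\bm\Delta}{\mathbf B}+7\|\mathbf B\|^2. \label{eq:det}
\end{align}
Take expectations, and note that $\E\|\bm\Delta\|^2=\|\mathbf U\|^2+\E\|\mathbf A\|^2$. Since
\[
\|\mathbf A\|^2-2\ip{\mathbf A}{\mathbf B}+7\|\mathbf B\|^2\le8\big(\|\mathbf A\|^2+\|\mathbf B\|^2\big),
\]
Eq.~\ref{eq:ab} gives
\begin{align}
\E\|\Y_{k+1}-\tilde\Y_{k+1}\|^2&\le\Big(1-\frac{\alpha\mu}4\Big)\|\mathbf U\|^2-2\ip{\mathbf U}{\E\mathbf B}+8\,\E\big[\|\mathbf A\|^2+\|\mathbf B\|^2\big]\nonumber\\
&\le\Big(1-\frac{\alpha\mu}4\Big)\|\mathbf U\|^2. \label{eq:step}
\end{align}

\emph{Conclusion.}
In iteration $0$ use identical randomness in both runs. This gives $\dist(\Y_1,\tilde\Y_1)\le\dist(\W_0,\tilde\W_0)+2\alpha_0G$. Apply Eq.~\ref{eq:step} for $k=1,\dots,K-1$, and add the same $s_K\mathbf{Z}_K$ to both runs. This proves Theorem \ref{thm:contr}. \hfill$\blacksquare$

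\section{The Concentration of the Averaged Model}
\label{app:last}

Throughout this appendix, $\theta=1-\alpha\mu/4$, $s=10\alpha G$ and $\Lambda=5\alpha d\sigma^2/\mu$.

\emph{A Poincar\'e inequality.}
We adapt the argument of \cite{BGMZ} for Gaussian convolutions. Let $z$ be standard Gaussian, and let $q$ be any random vector with $|q|\le\kappa=\frac1{10}$. Let $\eta=q+z'$, with $z'$ standard Gaussian and independent of $(z,q)$. We claim that every Lipschitz function $\psi$ satisfies
\begin{align}
\Var\psi(z,\eta)\le3\,\E|\nabla\psi(z,\eta)|^2. \label{eq:poinc}
\end{align}
Let $a_z^2=\E|\nabla_z\psi|^2$ and $a_\eta^2=\E|\nabla_\eta\psi|^2$. With $\bar\psi$ as in Appendix \ref{app:coco}, write
\[
\psi(z,\eta)=[\psi(z,\eta)-\bar\psi(z,q)]+[\bar\psi(z,q)-\bar\psi(z,0)]+\bar\psi(z,0).
\]
The first term has $L^2$ norm at most $a_\eta$, by the Gaussian Poincar\'e inequality in $z'$. The likelihood ratio of $\mathcal N(0,I)$ to $\mathcal N(q,I)$ has mean $1$ and second moment $e^{|q|^2}$ under the latter. By Cauchy--Schwarz, the second term therefore has $L^2$ norm at most $(e^{\kappa^2}-1)^{1/2}a_\eta$. The same change of measure gives $\Var\bar\psi(z,0)\le\E|\nabla_z\bar\psi(z,0)|^2\le e^{\kappa^2}a_z^2$. The standard deviation of $\psi$ is thus at most $1.11a_\eta+1.01a_z$, which implies Eq.~\ref{eq:poinc}.

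\emph{Variance.}
Given $\Y_k$, the learners' pairs $(z,\eta)$ are independent of each other and of $\mathbf{Z}''_k$. Poincar\'e inequalities tensorize, so $(\mathbf{Z}_k,\bm\eta_k,\mathbf{Z}''_k)$ satisfies one with constant $3$. By Eq.~\ref{eq:chain}, $\Y_{k+1}$ is a Lipschitz function of this triple with constant $(2s^2+t_k^2)^{1/2}=\alpha\sigma$. The same holds for $k=0$ given $\W_0$, with $\mathbf{Z}_0$ an unused Gaussian matrix.

Let $e$ be a unit vector and $\bar y_K$ the column average of $\Y_K$. By Eq.~\ref{eq:step}, the function $\Y\mapsto\E[\ip e{\bar y_K}\mid\Y_k=\Y]$ is Lipschitz with constant $\theta^{(K-k)/2}/\sqrt L$. Summing the variances of the martingale increments, and using $\alpha\mu\le\frac16$, gives
\begin{align}
\Var\ip e{\bar w_K}\le\frac{s^2}L+\frac{3\alpha^2\sigma^2}L\sum_{j\ge0}\theta^j\le\frac{13\alpha\sigma^2}{\mu L}. \label{eq:var}
\end{align}

\emph{A moment bound.}
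Let all columns of $\W^*$ equal $w^*$. The vector $-\nabla h(w^*)$ is a subgradient of $\E r(\cdot,\xi)$ at $w^*$, so its norm is at most $G$. Apply Eq.~\ref{eq:det} with $\tilde\W=\W^*$ and $\mathbf B=\alpha(\nabla r(\W_k,\bm\xi_k)+\nabla h(\W^*))$. Monotonicity of subgradients gives $\E\ip{\bm\Delta}{\mathbf B}\ge0$, and $\|\mathbf B\|^2\le4L\alpha^2G^2$. Hence
\[
\E\|\W_{k+1}-\W^*\|^2\le\theta\,\E\|\W_k-\W^*\|^2+L\alpha^2(28G^2+d\sigma^2).
\]
Since $28G^2\le\sigma^2/8$, the bound $\frac1L\E\|\W_k-\W^*\|^2\le\Lambda$ is preserved from one iteration to the next.

\emph{The centers.}
Extend the mixing sequence to negative times. For FM and D1D use the same matrix, for RM use independent copies, and otherwise use any admissible matrices. The $j$th \emph{reference run} starts at time $-j$ from $\W^*+s\mathbf{Z}$, with $\mathbf{Z}$ standard Gaussian. As $s^2d\le\Lambda$, it obeys the moment bound at all times.

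By Theorem \ref{thm:contr}, the means $\E\bar w_K$ of the reference runs form a Cauchy sequence in $j$. Let $c_K$ be the limit. The moment bound gives $|c_K-w^*|^2\le\Lambda$. Comparing the actual run with the reference runs from time $0$ gives
\[
|\E\bar w_K-c_K|\le\theta^{(K-1)/2}\big(|w_0-w^*|+\sqrt\Lambda+2\alpha G\big),
\]
and $\sqrt\Lambda+2\alpha G\le3\sigma\sqrt{\alpha d/\mu}$. Squaring this and adding Eq.~\ref{eq:var} over $d$ coordinates proves Eq.~\ref{eq:last}.

If the mixing matrix is constant, time invariance shows that $c_K$ does not depend on $K$. The reference runs almost surely avoid points of nondifferentiability. Under the reflection symmetry their laws are therefore symmetric about $\W^*$, and $c_K=w^*$.

It remains to treat RM. Let $c_{K,j}$ be the mean of $\bar w_K$, given the permutations, for a reference run started at time $K-j$. By Theorem \ref{thm:contr}, $|c_K-c_{K,j}|\le C_0\theta^{j/2}$ with $C_0$ independent of $K$ and $L$.

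Trace a learner backwards for $j$ iterations, each time adding the two ring neighbors of every learner reached so far. At most $3^j$ learners are reached. For fixed $j$, with probability $1-\mathcal{O}(1/L)$ all added neighbors are distinct and new. In that case the dependency graph is a fixed ternary tree, and the mean of the learner is a vector $b_j$ depending on neither $K$ nor $L$. The fraction of other learners tends to zero in mean. By Cauchy--Schwarz and the moment bound, so does their contribution to $c_{K,j}-b_j$.

Therefore $\limsup_{L\to\infty}\E|c_K-b_j|\le C_0\theta^{j/2}$. It follows that $(b_j)$ is Cauchy and that $c_K$ converges in mean to its limit. The convergence is uniform because the law of $c_K$ does not depend on $K$. \hfill$\blacksquare$

\section{The Generalization Gap}
\label{app:gen}

Let $S$ and $S'$ differ in one example. Consider one learner in a fixed state, and let $\pi_0$ and $\pi_1$ be the laws of its pair $(z,\eta)$ in Eq.~\ref{eq:chain} under the two training sets. Let $q$ and $q'$ be the two scaled gradients $\nabla r/(10G)$, computed with the same $z$ and the same indices. Both have norm at most $\kappa=\frac1{10}$, and $\E[\,|q-q'|\mid z]\le2\kappa/n$.

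Put $\pi_t=(1-t)\pi_0+t\pi_1$. For $|x|,|x_0|\le\kappa$, a Gaussian change of measure and Cauchy--Schwarz give
\[
|\nabla_x\bar\psi(z,x)|^2\le e^{4\kappa^2}\,\E_{z'}|\nabla\psi(z,x_0+z')|^2.
\]
Average over $x_0$, drawn from the conditional law of the scaled gradient given $z$ in the mixture $\pi_t$. We obtain
\[
\Big|\frac d{dt}\int\psi\,d\pi_t\Big|=\big|\E[\bar\psi(z,q')-\bar\psi(z,q)]\big|\le\frac{2\kappa}n\,\E\sup_{|x|\le\kappa}|\nabla_x\bar\psi(z,x)|\le\frac{2\kappa e^{2\kappa^2}}n\Big(\int|\nabla\psi|^2d\pi_t\Big)^{1/2}.
\]
By Eq.~\ref{eq:bb}, $\Was(\pi_0,\pi_1)\le2\kappa e^{2\kappa^2}/n$.

The next state is a $\sqrt2s_k$-Lipschitz function of $(\mathbf{Z}_k,\bm\eta_k)$. Changing the training set for one iteration therefore moves its law by at most $2\sqrt2e^{0.02}\alpha_kG/n\le3\alpha_kG/n$ in the distance $\dist$. This includes iteration $0$, where $z$ is unused.

Let $\delta_k$ be the distance between the laws of $\Y_k$ under $S$ and $S'$, with $\delta_0=0$. The triangle inequality and Eq.~\ref{eq:step} give
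\[
\delta_{k+1}\le\Big(1-\frac{\alpha_k\mu}8\Big)\delta_k+\frac{3\alpha_kG}n,
\qquad\text{and hence}\qquad
\delta_K\le\frac{3G}n\min\Big\{\sum_{k<K}\alpha_k,\frac8\mu\Big\}.
\]
For every example $x$, the value $\E\,\ell(\bar w_K,x)$ thus changes by at most $G\delta_K$ when one training example is replaced. Such a bound also bounds the expected generalization gap \cite[Theorem 2.2]{HRS}. This proves Eq.~\ref{eq:gen}.

For Eq.~\ref{eq:risk}, let $w^\circ$ minimize $\ell_{\mathrm{pop}}$ on the ball. Convexity and the Lipschitz bound give
\[
\ip{\nabla\ell_S(w_k^{(l)})}{\bar w_k-w^\circ}\ge\ell_S(\bar w_k)-\ell_S(w^\circ)-2G|w_k^{(l)}-\bar w_k|.
\]
In D1D, $w_k^{(l)}-\bar w_k$ is $-\alpha$ times the deviation of the learner's previous gradient from the average gradient. Hence $\frac1L\sum_l\E|w_k^{(l)}-\bar w_k|\le\alpha\sqrt{G^2+d\sigma^2}$. Expand $|\bar w_{k+1}-w^\circ|^2$, sum over $k$, and use Eq.~\ref{eq:gen} and Jensen's inequality. The result is
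\[
\E\,\ell_{\mathrm{pop}}(\hat w)-\ell_{\mathrm{pop}}(w^\circ)\le\frac{R^2}{2\alpha K}+\frac\alpha2\Big(G^2+\frac{d\sigma^2}L\Big)+2\alpha G\sqrt{G^2+d\sigma^2}+\frac{3\alpha G^2K}n.
\]
With the stated parameters each term is $\mathcal{O}(GR/\sqrt n)$. \hfill$\blacksquare$

\section{The Limits of Homogeneous Models}
\label{app:homog}

\emph{Proof of Proposition \ref{prop:osc}.}
For $k\ge1$ we have $w_k\ne0$ almost surely. The conditional mean of $w_{k+1}-w_k$ then has magnitude $\alpha(\mu|w_k|+G)\ge\alpha G$. Thus $2\E w_k^2+2\E w_{k+1}^2\ge\alpha^2G^2$, which is the first claim.

The noise-free orbit from $b$ is $(-1)^kb$. While all learners have the sign of this orbit, their deviations from it follow the linear recursion
\[
\mathbf e_{k+1}=\mathbf e_k(\T_k-I/6)-\alpha\sigma\bm\varepsilon_k,\qquad \mathbf e_0=0.
\]
The matrix has operator norm at most $\frac56$. Each coordinate of this linear process is therefore a centered Gaussian with variance at most $4\alpha^2\sigma^2$. It exceeds $\alpha G/4$ in magnitude with probability at most $2e^{-G^2/(128\sigma^2)}$. As $\alpha G/4<b$, a union bound proves the claim for Eq.~\ref{eq:update}. For SDPSGD, apply it to one learner with noise level $\sigma/\sqrt L$. \hfill$\blacksquare$

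\emph{Proof of Theorem \ref{thm:sep}.}
For orthonormal $v_1,\dots,v_m\in\R^d$, let
\[
F(w)=\tfrac12|w|^2+\max_j\ip{v_j}w,\qquad w^*=-\frac1m\sum_jv_j .
\]
As subgradient of the maximum, take the maximizing $v_j$ of smallest index. With $e=w-w^*$,
\begin{align}
\tfrac12|e|^2\le F(w)-F(w^*)=\tfrac12|e|^2+\max_j\ip{v_j+w^*}e\le\tfrac12|e|^2+|e|. \label{eq:sandwich}
\end{align}

The reference runs of Appendix \ref{app:last} are invariant in law under orthogonal maps that permute the $v_j$. The maximizing index of each learner is therefore uniform, and its mean subgradient is $-w^*$. This gives $\E\bar w_{k+1}=(1-\alpha)\E\bar w_k+\alpha w^*$, so $c_K=w^*$. By Theorem \ref{thm:last},
\[
\E|\bar w_K-w^*|^2\le400\,d\,(23/24)^{K-1}+488\,d/L.
\]
Together with Eq.~\ref{eq:sandwich}, this proves the first claim.

For the second claim, draw the frame $(v_j)$ uniformly and fix the algorithm's randomness and the gradient noise. Everything the learners observe in one iteration can be computed from the common model and its maximizing vector $v_j$. For each index sequence $\mathbf j\in\{1,\dots,m\}^K$, let $\hat w(\mathbf j)$ be the output when the algorithm is given $v_{j_1},\dots,v_{j_K}$ in turn. The true output is one of these $m^K$ points.

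Fix $\mathbf j$ and condition on the vectors it names, of which there are at most $m/2$. Then $\hat w(\mathbf j)$ is fixed. The minimizer $w^*$ is uniform on a sphere of radius $R_0\ge(2m)^{-1/2}$ in an affine subspace of dimension $D\ge d/2$. A ball of radius $R_0/2$ meets this sphere inside a cap whose points have inner product at least $\frac{\sqrt3}2R_0$, relative to the center, with a fixed unit vector. The standard bound $e^{-D\tau^2/2}$ for caps at level $\tau$ shows that this has probability at most $e^{-3d/16}$.

Since $m^{m/2}e^{-3d/16}\le m^{-5m/8}<\frac12$, with probability at least $\frac12$ every candidate output satisfies $|\hat w-w^*|^2\ge1/(8m)$. By Eq.~\ref{eq:sandwich}, the expected excess loss is at least $1/(32m)$ on average over the frames, and hence for at least one frame. \hfill$\blacksquare$

\end{document}
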